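# State Estimation of Smooth Dynamical Systems with Small Uncertain Inputs: Bit Rates and Error Exponents between Topological and Restoration Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst-case state estimation, over a fixed-rate channel, of a $C^\infty$ system with a compact trapping region and unknown inputs of amplitude $\delta\to0$. The inputs can move the state in every direction to first order, and one initial message is not charged. Let $h$ and $H$ be the topological and restoration entropies of the unforced system. We show that at every rate strictly between $h$ and $H$, the optimal error lies between two fractional powers of $\delta$. We find the exact power when the unforced system does not expand areas exponentially, and when it is an equilibrium-free flow that does not expand three-dimensional volumes exponentially. For these systems, the minimal rate for error $\delta^\theta$, $0<\theta<1$, tends to $\max\{h,\theta H\}$, and the optimal error at rate $R\in(h,H)$ is $\delta^{R/H+o(1)}$. No hyperbolicity is assumed. Examples show that the formula fails for general systems, and that $\varepsilon$-estimation entropy can vanish while the minimal rate is positive.

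## I. Introduction

An estimator that receives finitely many bits per second cannot follow a system with unknown inputs exactly. Three quantities have to be traded: the bit rate $R$, the input amplitude $\delta$, and the error $\varepsilon$. Sibai and Mitra [1] studied this trade-off for nonlinear systems. They bounded the minimal rate from below by their $\varepsilon$-estimation entropy, and from above by the rate of an algorithm built from bounds on the Jacobians. The minimal rate itself remained undetermined.

Without inputs, there are two known thresholds. The topological entropy $h$ is the threshold for keeping the error small [3], [4]. The restoration entropy $H$ is the threshold for keeping it proportional to the initial error [5]. The two typically differ [6], so it matters what a channel with $h<R<H$ can do once the plant is disturbed.

We answer this question for small inputs. We consider $C^\infty$ systems with a compact trapping region, whose inputs can move the state in every direction to first order. For all such systems there are three regimes (Theorem 1 and Corollary 1). Below $h$, the optimal error does not vanish with $\delta$. Above $H$, it is $O(\delta)$. Strictly between them, it is bounded above and below by fractional powers of $\delta$.

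Our main result (Theorem 2) concerns systems that do not expand areas exponentially, and equilibrium-free flows that do not expand three-dimensional volumes exponentially. For them, the minimal rate for error $\delta^\theta$ converges to
$$\max\{h,\ \theta H\}.$$
The class includes scalar maps, the Hénon map, and periodically forced, linearly damped oscillators with one degree of freedom. Critical points and tangencies are allowed. If $h>0$, the error exponent jumps from $0$ to $h/H$ as the rate crosses $h$, and then grows linearly until the rate reaches $H$. Some restriction on the system is necessary (Example 4), and we do not determine the exact rate in general.

The algorithm relies on prediction. An input needs a time of order $\ln(\varepsilon/\delta)$ to move the state by $\varepsilon$. The sensor therefore knows the quantized trajectory in advance and can spread bursts of information over time. This reduces the problem to counting trajectories (Section V). We count them using semialgebraic models (Section VI). The exact formula comes from one further fact: when areas do not grow, a new burst of information must be preceded by a quiet period that is long enough to transmit it (Section VII).

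### A. Related Work

Estimation entropy was introduced in [2] and extended to uncertain inputs in [1]; see also [10]. Formulas for restoration entropy are given in [5], [7]. For linear systems with bounded disturbances, a single threshold governs bounded estimation [8]. Persistent noise can make arbitrarily accurate estimation impossible at any finite rate [1], [9], which is why we tie $\varepsilon$ to $\delta$. Pseudo-orbits are known to have growth rate $h$ when $\delta\to0$ before $\varepsilon\to0$ [11]. That result gives no polynomial relation between the two scales and does not address causality.

We use Yomdin's theory [12]–[15] and a variant of arithmetic coding [19]. Derivative conditions are also turned into covering estimates for polynomial images in [18]. In surface dynamics, orbit segments without expansion are known to carry no entropy [16]. A sum of two complexity terms can sometimes be replaced by their maximum, because the two act at different times [17]. Section VII follows the same principle, in a different problem and by a different argument.

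## II. Preliminaries

Norms are Euclidean. Rates are in nats per unit time; dividing by $\ln 2$ gives bits. We write $t^+=\max\{t,0\}$. A matrix $A$ has singular values $\sigma_i(A)$ and exterior powers $\wedge^kA$. We let $\mathit{grid}(\alpha)=(\alpha/\sqrt n)\mathbb Z^n$, so every point of $\mathbb R^n$ is within $\alpha/2$ of $\mathit{grid}(\alpha)$. The least number of balls of radius $\alpha$ that cover a set $X$ is $\mathcal N(X,\alpha)$.

A family of semialgebraic sets has *bounded complexity* if its members are defined by first-order formulas with boundedly many variables and boundedly many polynomial inequalities of bounded degree. The coefficients are unrestricted. Quantifiers can be eliminated with uniform bounds, by the Tarski–Seidenberg theorem.

**Fact 1** ([15, Theorem 3.5 and Chapters 4–5]). *Let $X\subset\mathbb R^k$ be semialgebraic and contained in a ball of radius $\varrho$. The following hold with constants that depend only on its complexity.*

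*(i) $X$ has $O(1)$ connected components. Any two points of a component are joined in $X$ by a piecewise $C^1$ path of length $O(\varrho)$.*

*(ii) $\mathcal N(X,\alpha)\le C\sum_{i=0}^k \mathrm v_i(X)\alpha^{-i}$, where $\mathrm v_i(X)$ is the supremum of the volumes of the orthogonal projections of $X$ onto $i$-dimensional subspaces.*

**Lemma 1.** *For such a set $X$, all $\alpha_0,\alpha_1>0$, and $\tau\in(0,1)$,*
$$\mathcal N(X,\alpha_0^{1-\tau}\alpha_1^\tau)\le C\,\mathcal N(X,\alpha_0)^{1-\tau}\mathcal N(X,\alpha_1)^\tau .$$

*Proof.* Projecting a cover gives $\mathrm v_i(X)\alpha^{-i}\le 2^i\mathcal N(X,\alpha)$. Take the weighted geometric mean of this inequality at $\alpha_0$ and $\alpha_1$, and apply Fact 1(ii). ∎

For a map $F$, let $d_T(x,x')=\max_{0\le t\le T}\|F^t(x)-F^t(x')\|$.

**Fact 2** (Yomdin's reparametrization theorem [12]–[14]). *Let $F$ be $C^\infty$ near a compact set $K\subset\mathbb R^n$ with $F(K)\subset K$. For every integer $r$ and $\eta>0$, there are $\rho_0,C>0$ with the following property. For every $T$, each $d_T$-ball of radius $\rho_0$ centered in $K$ is covered by the images of at most $Ce^{\eta T}$ maps $\psi:[0,1]^n\to\mathbb R^n$ of class $C^r$ that satisfy*
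$$\|D^k(F^t\circ\psi)\|\le1\qquad(1\le k\le r,\ 0\le t\le T).$$

## III. Entropies and Bit Rates of Open Dynamical Systems

We consider a system of either form
$$\dot x=f(t,x,u)\qquad\text{or}\qquad x(t+1)=f(x(t),u(t)),\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The function $f$ is $C^\infty$. In continuous time it is $1$-periodic in $t$, which includes the time-invariant case. We denote trajectories by $\xi_{x,u}$ and set $F(x)=\xi_{x,0}(1)$. Initial states lie in a compact set $K$. Inputs lie in a set $\mathcal U_\delta$ of measurable signals with $\|u(t)\|\le\delta$, and $0\in\mathcal U_\delta$.

**Assumption 1.** $F$ is defined on $K$, and $F(K)$ lies in the interior of $K$.

**Assumption 2.** There is $c>0$ such that the following holds for all small $\delta$. If $x\in K$ and $\|z-F(x)\|\le c\delta$, then $\xi_{x,u}(1)=z$ for some $u\in\mathcal U_\delta$ that vanishes from time $1$ on.

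Assumption 2 is used only for lower bounds. It holds if all inputs of amplitude $\delta$ are allowed and the linearization along each unforced trajectory from $K$ is controllable on $[0,1]$. In that case, compactness and the implicit function theorem show that small combinations of finitely many smooth inputs suffice. Hence one may also impose either variation bound of [1], even with constants of order $\delta$.

**Definition 1.** A *state estimation algorithm* has a sampling period $T_p>0$ and finite alphabets $\Gamma_0$ and $\Gamma$. At time $iT_p$, the sensor sends a symbol determined by the state trajectory on $[0,iT_p]$. The symbol is in $\Gamma_0$ if $i=0$, and in $\Gamma$ otherwise. From the symbols received so far, the estimator produces an estimate on $[iT_p,(i+1)T_p)$. The *rate* is $\ln|\Gamma|/T_p$. The *error* is the supremum of the distance from estimate to state over all $t\ge0$, $x\in K$, and $u\in\mathcal U_\delta$.

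The first symbol is not charged, as in Algorithm 1 of [1]. Algorithms may depend on $\delta$. We let $R^*(\varepsilon,\delta)$ be the infimum of the rates of algorithms with error at most $\varepsilon$. We let $\varepsilon^*(R,\delta)$ be the infimum of the errors of algorithms with rate at most $R$.

Let $h$ be the topological entropy of $F$ on $K$, and define
$$\Lambda_k=\lim_{t\to\infty}\frac1t\ln\max_{x\in K}\|\wedge^kDF^t(x)\|,\qquad \lambda=\Lambda_1,\qquad H=\max\{0,\Lambda_1,\dots,\Lambda_n\}.$$
By submultiplicativity, each limit exists and is an infimum. We set $\Lambda_k=-\infty$ for $k>n$. When $K$ is the closure of its interior, $H$ is the restoration entropy [5], [7]. It is also the maximum, over ergodic measures, of the sum of the positive Lyapunov exponents [20, Theorem A.3]. Ruelle's inequality gives $h\le H\le n\lambda$. We assume throughout that $\lambda>0$, since otherwise $h=H=0$.

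**Theorem 1.** *Under Assumptions 1 and 2, for every $\theta\in(0,1)$,*
$$\liminf_{\delta\to0}R^*(\delta^\theta,\delta)\ \ge\ \max\Big\{h,\ \max_{1\le k\le n}\big[\Lambda_k-k(1-\theta)\lambda\big]\Big\},\tag{2}$$
$$\limsup_{\delta\to0}R^*(\delta^\theta,\delta)\ \le\ U(\theta):=H-\kappa_\theta(1-\theta)(H-h),\tag{3}$$
*where*
$$\kappa_\theta=\min\Big\{1,\ \frac{H}{\theta n\lambda+(1-\theta)(H-h)}\Big\}.$$

Both bounds tend to $h$ as $\theta\to0$ and to $H$ as $\theta\to1$. Moreover, $U(\theta)=(1-\theta)h+\theta H$ whenever this number is at least $\theta n\lambda$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, together with one of the following conditions:*

*(A) $\Lambda_2\le0$;*

*(B) the system is a time-invariant differential equation, $f(x,0)\ne0$ on $K$, and $\Lambda_3\le0$.*

*Then, for every $\theta\in(0,1)$,*
$$\lim_{\delta\to0}R^*(\delta^\theta,\delta)=\max\{h,\ \theta H\}.$$

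Condition (A) holds for all scalar systems, and for planar systems with $|\det DF|\le1$ on $K$. Condition (B) holds for three-dimensional flows with nonpositive divergence and no equilibrium in $K$.

**Corollary 1.** *Under Assumptions 1 and 2, the following hold as $\delta\to0$.*

*(i) If $R<h$, then $\varepsilon^*(R,\delta)$ is bounded away from zero.*

*(ii) If $h<R<H$, then $\delta^{\theta_2}\le\varepsilon^*(R,\delta)\le\delta^{\theta_1}$ for some $0<\theta_1\le\theta_2<1$. Under (A) or (B), $\varepsilon^*(R,\delta)=\delta^{R/H+o(1)}$.*

*(iii) If $R>H$, then $\varepsilon^*(R,\delta)=O(\delta)$.*

Parts (i) and (iii) follow from the arguments of [3]–[5] and are included for comparison.

**Example 1** (Sine map). Let $x(t+1)=\pi\sin x(t)+u(t)$ and $K=[-4,4]$. The map $F$ folds each of $[0,\pi]$ and $[-\pi,0]$ twice over itself, so $h=\ln2$. Its largest slope is attained at the fixed point $0$, so $H=\ln\pi$. With less than one bit per step, the error does not vanish with $\delta$. With slightly more than one bit, it is about $\delta^{0.61}$. The threshold for an error $O(\delta)$ is $\log_2\pi\approx1.65$ bits.

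**Example 2** (Dissipative planar systems). The classical Hénon map has a trapping quadrilateral [21] and $\Lambda_2=\ln0.3$. Theorem 2 applies to it with additive inputs. It also applies, on any trapping region, to $\ddot y+\mu\dot y+\phi(t,y)=u$ with $\mu>0$ and $\phi$ smooth and $1$-periodic in $t$. Here $\Lambda_2=-\mu$ and the linearization is controllable.

We will need the following sensitivity estimates, which are proved in the Appendix. Fix $\rho>0$ such that $F$ maps the closed $2\rho$-neighborhood of $K$ into the interior of $K$. Let $K'$ be the closed $\rho$-neighborhood of $K$.

**Lemma 2.** *For all $\eta>0$ and $k\ge1$, there is $C$ such that the following hold.*

*(i) On $K'$, $\|D^kF^t\|\le Ce^{k(\lambda+\eta)t}$ and $\prod_i\max\{1,\sigma_i(DF^t)\}\le Ce^{(H+\eta)t}$.*

*(ii) Let $x,z\in K'$, and let $u$ have small amplitude $\delta$. Then $\xi_{x,u}(t)\in K$ for all integers $t\ge1$, and for all $t\ge0$,*
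$$\|\xi_{x,u}(t)-\xi_{z,0}(t)\|\le Ce^{(\lambda+\eta)t}(\|x-z\|+\delta).$$

## IV. Bit Rate Lower Bounds

In this section we prove (2). Its first term comes from the uncertain initial state. Its second comes from an input that acts only during the first unit of time.

*Proof of (2).* Consider an algorithm with rate $R$ and error at most $\varepsilon$. If $u=0$, initial states at $d_t$-distance greater than $2\varepsilon$ produce different symbol sequences by time $t$. There are at most $|\Gamma_0|e^{Rt}$ sequences. Thus $R\ge h(2\varepsilon)$, the growth rate of $2\varepsilon$-separated sets, which tends to $h$ as $\varepsilon\to0$.

Now let $\varepsilon=\delta^\theta$. Fix $k$ with $\Lambda_k>-\infty$ and $\eta>0$, and put $t=\lfloor\ln(1/\delta)/(\lambda+2\eta)\rfloor$. Choose $x\in K$ with $\|\wedge^kDF^{t+1}(x)\|\ge e^{\Lambda_k(t+1)}$. Then some $k\times k$ minor of $DF^t(F(x))$ has absolute value at least $c_1e^{\Lambda_kt}$. Here and below, the $c_i$ are positive constants independent of $\delta$. Let $\iota$ and $\pi$ be the coordinate inclusion and projection that select this minor, and define
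$$\phi(s)=\pi F^t\big(F(x)+c_2\delta\,\iota s\big),\qquad s\in[-1,1]^k.$$
By Assumption 2, if $c_2$ is small, each $\phi(s)$ is the projection of a state reachable from $x$ at time $t+1$.

Let $P$ be the Taylor polynomial of $\phi$ at $0$ of degree $r$, where $\eta r>\lambda+2\eta$. By Lemma 2(i), for small $\delta$,
$$\|\phi-P\|\le C\big(\delta e^{(\lambda+\eta)t}\big)^{r+1}\le Ce^{-\eta(r+1)t}\le\delta .$$
By Bézout's theorem, each value of $P$ has at most $r^k$ nondegenerate preimages. The area formula and the equivalence of norms on polynomials of bounded degree give
$$\operatorname{vol}P([-1,1]^k)\ge r^{-k}\!\int_{[-1,1]^k}|\det DP|\ \ge\ c_3|\det DP(0)|\ \ge\ c_4\delta^ke^{\Lambda_kt}.$$

The first symbol is fixed by $x$, so there are at most $e^{R(t+1)}$ possible estimates at time $t+1$. Balls of radius $2\varepsilon$ around their projections cover $P([-1,1]^k)$. Hence
$$e^{R(t+1)}\ge c_5(\delta/\varepsilon)^ke^{\Lambda_kt}.$$
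Take logarithms, divide by $t+1$, and let $\delta\to0$ and then $\eta\to0$. ∎

## V. Relation between Trajectory Counts and Bit Rates

In this section we show that a bound on the number of continuations of a quantized trajectory yields an estimation algorithm.

### A. Pseudo-orbits and records

Fix integers $p,d\ge6$, and let $N=p+d$ and $\vartheta=p/N$. For a large integer $T$, define
$$g=F^T,\qquad q=e^{\lambda T},\qquad \Delta=q^{-N},\qquad \omega=q^{-p}=q^d\Delta=\Delta^\vartheta .$$
Here $T$ will be the sampling period, $\Delta$ will bound the effect of the input over one period, and $\omega$ will be the quantization level. The sensor will predict $d$ periods ahead.

From now on, $p$, $d$, and the lengths of all finite sequences are fixed while $T\to\infty$. We write $X\lesssim Y$ if, for every $\eta>0$, $X\le e^{\eta T}Y$ for all large $T$. This relation, $O(\cdot)$, and $o(\cdot)$ are uniform over all points and sequences involved. By Lemma 2, $\|D^kg\|\lesssim q^k$ on $K'$, and the Lipschitz constant of $g$ on $K'$ is $\lesssim q$.

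**Definition 2.** A *pseudo-orbit* is a sequence $x_0,\dots,x_b$ in $K$ with $\|x_{j+1}-g(x_j)\|\le\Delta$. A *record* of it is a sequence $y_j\in\mathit{grid}(\omega)$ with $\|y_j-x_j\|\le\omega$. A *history* up to time $a$ is a tuple $(\bar x;y_0,\dots,y_a)$. A pseudo-orbit *agrees* with this history if $\|x_0-\bar x\|\le\Delta$ and $y_0,\dots,y_a$ is a record of $x_0,\dots,x_a$.

Let $\mathcal F$ be a family of pseudo-orbits and $a<b$. Given a history up to time $a$, count the strings $(y_{a+1},\dots,y_b)$ that occur in records of members of $\mathcal F$ that agree with it. We denote the maximum of this count over histories by $S(a,b;\mathcal F)$. We omit $\mathcal F$ when it consists of all pseudo-orbits, and we write $\ell=b-a$.

**Lemma 3.** *We have $S(a,b)\lesssim e^{HT\ell}$. Moreover, let $y_a$ be within $\omega$ of $K$, and let $\Omega$ be a set of sequences $(x_a,\dots,x_b)$ with $\|x_a-y_a\|=O(\omega)$ and $\|x_{j+1}-g(x_j)\|=O(\Delta)$. Then*
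$$\mathcal N(\Omega,\Delta)\lesssim q^{nd}e^{HT\ell}.$$

*Proof.* Let $\alpha\in\{\omega,\Delta\}$. On a ball of radius $O(\alpha)$ near $K$, the map $g$ is affine up to an error $\lesssim q^2\alpha^2$, which is $o(\alpha)$. So the $O(\alpha)$-neighborhood of the image of this ball is covered by $O(\prod_i\max\{1,\sigma_i(Dg)\})\lesssim e^{HT}$ balls of radius $\alpha$. Iterate this $\ell$ times. For the second claim, first cover the possible values of $x_a$ by $O(q^{nd})$ balls of radius $\Delta$. ∎

### B. Fixed-rate coding with delay

**Lemma 4.** *Let $\mathcal W$ be a prefix-closed set of words and $L\ge1$ an integer. Suppose that, for every $s\ge0$, each word has at most $L^{s+d}$ extensions by $s$ letters in $\mathcal W$. Then there is a code that reads one letter and sends one of $8L$ symbols at each step, such that the first $j$ symbols determine the first $j-d$ letters.*

*Proof.* Let $z=2L$, let $n_s(v)$ count the extensions of $v$ by $s$ letters, and put $w(v)=\sum_{s\ge0}z^{-s}n_s(v)$. Then $1\le w(v)\le2L^d\le z^d$, and
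$$w(v)=1+z^{-1}\sum_{v'}w(v'),$$
where $v'$ ranges over the one-letter extensions of $v$. We can therefore assign to each word $v$ of length $j$ a half-open interval $I(v)\subset[0,1)$ of length $z^{-j-d}w(v)$, so that the $I(v')$ are disjoint subsets of $I(v)$. In particular,
$$z^{-j-d}\le|I(v)|\le z^{-j}.$$

Let $t_j$ be the left endpoint of the interval of the first $j$ letters, and let $k_j=\lfloor z^jt_j\rfloor$. Then $k_0=0$ and $0\le k_j-zk_{j-1}<2z$. Sending this difference at each step tells the decoder $k_j$.

The window $[k_jz^{-j},(k_j+1)z^{-j})$ contains $t_j$, so it meets the interval of the first $j-d$ letters. Intervals of words of length $j-d$ have length at least $z^{-j}$, so at most two of them meet the window. One more bit selects the right one. This takes $4z=8L$ symbols. ∎

### C. The algorithm

**Proposition 1.** *Let $\theta\in(0,1)$ satisfy $\theta(N+3)\le p-2$, and let $R_1\ge0$. If*
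$$S(a,b)\lesssim e^{R_1T(\ell+d)}\quad\text{for all }0\le a<b,\tag{4}$$
*then $\limsup_{\delta\to0}R^*(\delta^\theta,\delta)\le R_1$.*

*Proof.* Given a small $\delta$, take the largest $T$ with $\delta\le q^{-N-2}$. Then $\delta\ge q^{-N-3}$, so $\delta^\theta\ge q^2\omega$. By Lemma 2(ii), the samples $x_j=\xi_{x,u}(jT)$ form a pseudo-orbit.

Let $y_j$ be a point of $\mathit{grid}(\omega)$ nearest to the prediction $g^{j-i}(x_i)$, where $i=(j-d)^+$. The prediction error is $\lesssim q^d\delta\le q^{-2}\omega$. Hence $(y_j)$ is a record of $(x_j)$.

The sensor also describes old states accurately, at a low rate. Fix an integer $M\ge d$. Let $\bar x_k$ be a point of $\mathit{grid}(\Delta)$ nearest to $x_{kM}$. It has $O(q^{nN})$ possible values, so it can be written with $M$ digits in a base of size $O(q^{nN/M})$. For $k\ge1$, call these digits $\beta_j$, $(k+1)M<j\le(k+2)M$. Put $\beta_0=\bar x_0$ and $\beta_1=\dots=\beta_{2M}=0$. The letter $\zeta_j=(y_j,\beta_j)$ is known to the sensor at time $(j-d)^+T$.

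Consider the words $\zeta_0\cdots\zeta_j$ that can arise. Each reveals some $\bar x_k$ with $0\le j-kM<3M$. After shifting time by $kM$, it thus gives a history up to a time less than $3M$. By (4), for $1\le s\le M$, the number of its extensions by $s$ letters is $\lesssim e^{R_1T(s+d)}q^{nNs/M}$. Longer extensions split into blocks of $M$ letters and a remainder. Hence, for any
$$R_2>R_1(1+d/M)+n\lambda N/M$$
and all large $T$, each word has at most $e^{R_2T(s+d)}$ extensions by $s$ letters, simultaneously for all $s$. For each value of $\zeta_0$, apply Lemma 4 to the words $\zeta_1\cdots\zeta_j$ with $L=\lceil e^{R_2T}\rceil$. This gives the following algorithm.

> **Algorithm 1.** State estimation with prediction.
>
> 1. At time $0$, the sensor sends $\zeta_0,\dots,\zeta_d$.
> 2. At time $iT$, $i\ge1$, it reads $x_i$, forms $\zeta_{i+d}$, and sends code symbol number $i+d$.
> 3. At time $iT$, $i\ge0$, the estimator decodes $y_i$ and outputs $\xi_{y_i,0}(t-iT)$ for $t\in[iT,(i+1)T)$.

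By Lemma 2(ii), the error is $\lesssim q\omega$, so it is at most $q^2\omega\le\delta^\theta$. The rate $\ln(8L)/T$ tends to $R_2$. Taking $M$ large makes $R_2$ arbitrarily close to $R_1$. ∎

Given $\theta$, we will apply Proposition 1 with
$$p=\lceil\theta(N+3)\rceil+2,\qquad d=N-p,\tag{5}$$
and then let $N\to\infty$. In this limit $\vartheta\to\theta$ and $\min\{p,d\}\to\infty$.

## VI. Upper Bound for General Systems

In this section we replace $g$ by about $e^{hT}$ polynomial pieces. We then interpolate between the scales $1$ and $\Delta$.

### A. Polynomial chart construction

**Definition 3.** A *chart of degree $r$* is a $C^1$ map $\psi:[0,1]^n\to K'$ together with polynomial maps $P,Q$ of degree at most $r$ such that
$$\|\psi-P\|_{C^1}\le q^{-2}\Delta,\qquad \|g\circ\psi-Q\|_{C^1}\le q^{-2}\Delta .$$

**Lemma 5.** *For each $\eta>0$ there is $r$ such that the following hold for large $T$.*

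*(i) $K$ is covered by the images of at most $e^{(h+\eta)T}$ charts of degree $r$, each lying within $o(1)$ of $K$. Any ball of radius $q^{-2}$ meets at most $e^{\eta T}$ of these images.*

*(ii) Every cube of side $q^{-2}$ that meets $K$ is the image of a chart of degree $r$.*

*Proof.* For (ii), take $\psi$ affine. Then $\|D^{r+1}(g\circ\psi)\|\lesssim q^{-r-1}$, so Taylor polynomials of degree $r\ge N+2$ suffice.

For (i), let $\eta'=\eta/(n+3)$, and require also $\eta'r\ge\lambda(N+2)$. Apply Fact 2 with $r+1$ and $\eta'$. Take a maximal $\rho_0/4$-separated subset of $K$ for the metric $d_T$, and call its points centers. For large $T$ there are at most $e^{(h+\eta')T}$ centers.

For each center, take the maps given by Fact 2. Divide their domains into $\lceil e^{\eta'T}\rceil^n$ equal cubes and rescale each cube to $[0,1]^n$. Keep the resulting maps whose images contain a point of $K$ within $d_T$-distance $\rho_0/4$ of the center. These images cover $K$, and there are at most $e^{(h+\eta)T}$ of them. The derivatives of order $r+1$ of $\psi$ and $g\circ\psi$ are $O(e^{-\eta'(r+1)T})$, so their Taylor polynomials make them charts.

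Each image lies within $d_T$-distance $\rho_0/3$ of its center. A Euclidean ball of radius $q^{-2}$ near $K$ has $d_T$-diameter $o(1)$. So the centers of all charts that meet it lie in the $d_T$-ball of radius $\rho_0$ around any one of them. By Fact 2, that ball contains $O(e^{\eta'T})$ centers, because the image of each map in Fact 2 contains $O(1)$ of them. Each center has $O(e^{(n+1)\eta'T})$ charts, which gives the overlap bound. ∎

Let $A=Dg(\psi(s))$. For large $T$, the charts of Lemma 5 satisfy
$$\|Q(s)-g(P(s))\|\le\Delta,\qquad\|DQ(s)-A\,DP(s)\|\le\Delta .\tag{6}$$

### B. Counting by interpolation

**Proposition 2.** $S(a,b)\lesssim q^{\vartheta nd}\,e^{((1-\vartheta)h+\vartheta H)T\ell}$.

*Proof.* Fix a history and $\eta>0$. Consider chart sequences $\Psi=(\psi_j,P_j,Q_j)_{a\le j\le b}$, where $\psi_a$ parametrizes the cube of side $q^{-2}$ centered at $y_a$ and the other charts come from Lemma 5(i). There are at most $e^{(h+\eta)T\ell}$ of them. Let $X_\Psi$ be the set of sequences $(P_j(s_j))_{a\le j\le b}$ with $s_j\in[0,1]^n$ and
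$$\|P_a(s_a)-y_a\|\le2\omega,\qquad\|P_{j+1}(s_{j+1})-Q_j(s_j)\|\le2\Delta .$$
Every pseudo-orbit that agrees with the history is within $o(\Delta)$ of some $X_\Psi$ on the times $a,\dots,b$. So the number of strings to be counted is $O(\sum_\Psi\mathcal N(X_\Psi,\omega))$.

The sets $X_\Psi$ are uniformly bounded and have bounded complexity. Lemma 1, with the scales $1$ and $\Delta$, gives $\mathcal N(X_\Psi,\omega)\le C\mathcal N(X_\Psi,\Delta)^\vartheta$.

By (6), their union $\Omega$ satisfies the hypothesis of Lemma 3. By Lemma 5(i), a ball of radius $\Delta$ meets at most $e^{\eta T\ell}$ of them. Thus $\sum_\Psi\mathcal N(X_\Psi,\Delta)\le e^{\eta T\ell}\mathcal N(\Omega,\Delta)$. Hölder's inequality now gives
$$\sum_\Psi\mathcal N(X_\Psi,\omega)\le C\big(e^{(h+\eta)T\ell}\big)^{1-\vartheta}\big(e^{\eta T\ell}\mathcal N(\Omega,\Delta)\big)^\vartheta .$$
Apply Lemma 3, and recall that $\eta$ is arbitrary. ∎

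*Proof of (3).* Take the geometric mean of the bounds on $S(a,b)$ in Proposition 2 and Lemma 3, with weights $\kappa_\vartheta$ and $1-\kappa_\vartheta$. This gives
$$S(a,b)\lesssim\exp\big(\kappa_\vartheta\vartheta n\lambda Td+U(\vartheta)T\ell\big).$$
The definition of $\kappa_\vartheta$ ensures $\kappa_\vartheta\vartheta n\lambda\le U(\vartheta)$, so (4) holds with $R_1=U(\vartheta)$. Apply Proposition 1 with (5), and let $N\to\infty$. This completes the proof of Theorem 1. ∎

## VII. Exact Bit Rate for Systems That Do Not Expand Areas

In this section we assume (A) or (B). No ergodic measure then has two positive Lyapunov exponents. Under (A), this would force $\Lambda_2>0$. Under (B), the flow direction has exponent zero, so it would force $\Lambda_3>0$. Hence $H=\lambda$, and the term $k=1$ in (2) equals $\theta H$. It remains to prove the upper bound in Theorem 2.

### A. Active times of the linearization

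Fix a pseudo-orbit and let $A_j=Dg(x_j)$. For a sequence of vectors $v=(v_0,\dots,v_b)$ and $a\le b$, define
$$\mathrm{def}_A(v)=\max\Big\{\|v_0\|,\ \max_{j<b}\|v_{j+1}-A_jv_j\|\Big\},\qquad
|v|_a^A=\max\Big\{q^d\,\mathrm{def}_A(v),\ \max_{j\le a}\|v_j\|\Big\}.$$

Under (A), let $E_j=\mathbb R^n$. Under (B), let $f_j=f(x_j,0)$ and $E_j=f_j^\perp$. In both cases, let $\pi_j$ be the orthogonal projection onto $E_j$, and let $B_j=\pi_{j+1}A_j|_{E_j}$. Then
$$\|B_j\|\lesssim q,\qquad\|\wedge^2B_j\|\lesssim1 .\tag{7}$$
Only the second bound under (B) needs an argument. We have
$$A_jf_j=f(g(x_j),0)=f_{j+1}+O(\Delta),\tag{8}$$
and $\|f_j\|$ is bounded above and away from zero. So for orthonormal $v,v'\in E_j$,
$$\|B_jv\wedge B_jv'\|=\frac{\|f_{j+1}\wedge A_jv\wedge A_jv'\|}{\|f_{j+1}\|}=O\big(\|\wedge^3A_j\|+\Delta\|A_j\|^2\big)\lesssim1 .$$
For sequences with $v_j\in E_j$, we define $\mathrm{def}_B(v)$ and $|v|^B_a$ as above, with $B_j$ in place of $A_j$.

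**Definition 4.** A time $j\ge1$ is *active* if there is a sequence $w=(w_0,\dots,w_j)$, $w_i\in E_i$, with $|w|_j^B=\|w_j\|=1$. We call $w$ a *witness* of $j$. An interval of integers $(a,b]$ is *quiet* if it contains no active time. It is a *burst* if $a+1$ and $b$ are active and consecutive active times in it are at most $d-1$ apart.

The next lemma says that, to first order, the past determines the trajectory on a quiet interval. On a burst of any length, the past and one more number determine it. Fix a $q^{-2}$-net $\mathcal D$ of the unit sphere of $\mathbb R^n$ with $O(q^{2n})$ points.

**Lemma 6.** *Let $(a,b]$ be quiet or a burst, and let $T$ be large. Then there is a vector $e$ such that all sequences $v_0,\dots,v_b$ in $\mathbb R^n$ satisfy*
$$\max_{j\le b}\|v_j\|\le q^2\max\big\{|v|^A_a,\ |\langle e,v_b\rangle|\big\}.\tag{9}$$
*For a quiet interval $e=0$, and for a burst $e\in\mathcal D$.*

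*Proof. Step 1: at an active time, all bounded sequences line up.* Let $w$ be a witness of $j$, and let $v_i\in E_i$ satisfy $|v|^B_j\le1$. Both sequences have $\mathrm{def}_B\le q^{-d}$. Hence $\|v_0\wedge w_0\|\le q^{-d}$ and, for $i<j$,
$$\|v_{i+1}\wedge w_{i+1}\|\le\|\wedge^2B_i\|\,\|v_i\wedge w_i\|+3q^{-d}.$$
By (7),
$$\|v_j-\langle v_j,w_j\rangle w_j\|=\|v_j\wedge w_j\|\lesssim q^{-d}.\tag{10}$$

*Step 2: they do not shrink between nearby active times.* Let $j<j'\le j+d-1$ be active, let $w$ be a witness of $j$, and put $B=B_{j'-1}\cdots B_j$. Suppose $|v|^B_{j'}\le1$. The error in (10) and the defects of $v$ are $\lesssim q^{-d}$. Between times $j$ and $j'$, they are amplified by factors $\lesssim q^{d-1}$. Thus
$$v_{j'}=\langle v_j,w_j\rangle Bw_j+o(1).$$
Taking $v$ to be a witness of $j'$ shows that $\|Bw_j\|\ge1-o(1)$. Together with (10), this gives, for every $v$ with $|v|^B_{j'}\le1$,
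$$\|v_{j'}\|\ge\|v_j\|-o(1).\tag{11}$$

*Step 3: the estimate for $(B_j)$.* Put $e'=0$ for a quiet interval. For a burst, put $e'=w_b$, where $w$ is a witness of $b$. We claim that all sequences with $v_j\in E_j$ satisfy
$$|v|_b^B\le\max\big\{|v|^B_a,\ 2|\langle e',v_b\rangle|\big\}.\tag{12}$$
By scaling, it suffices to consider $|v|^B_b=1>|v|^B_a$. Then $\|v_j\|=1$ for some $j\in(a,b]$, and $v$ restricts to a witness of $j$. This is impossible on a quiet interval. On a burst, apply (11) to the successive active times from $j$ to $b$. This gives $\|v_b\|\ge1-o(1)$. By (10), $|\langle e',v_b\rangle|\ge1/2$, which proves (12).

*Step 4: the estimate for $(A_j)$.* Put $e=0$ for a quiet interval. For a burst, choose $e\in\mathcal D$ within $q^{-2}$ of $e'$. Let $v$ be any sequence in $\mathbb R^n$, and write
$$V=\max_j\|v_j\|,\qquad W=\max_j\|\pi_jv_j\|,\qquad G=\max\big\{|v|_a^A,\ |\langle e,v_b\rangle|\big\}.$$
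The projected sequence satisfies $\mathrm{def}_B((\pi_jv_j)_j)\le\mathrm{def}_A(v)+O(\Delta V)$. This is trivial under (A) and follows from (8) under (B). Since $q^d\Delta=\omega\le q^{-2}$, inequality (12) gives $W=O(G+q^{-2}V)$.

Under (A), $V=W$. Under (B), write $v_j=\pi_jv_j+\tau_jf_j$. Then $|\tau_0|=O(G)$, and (8) gives
$$|\tau_{j+1}|\le(1+O(\Delta))|\tau_j|+O(\|A_j\|W+G).$$
In both cases $V\lesssim q(W+G)\lesssim qG+q^{-1}V$. The last term can be absorbed, and (9) follows. ∎

### B. Counting on quiet intervals and bursts

Let $\mathcal F_0$ be the family of pseudo-orbits for which $(a,b]$ is quiet. Let $\mathcal F_1$ be the family for which it is a burst.

**Lemma 7.** *We have*
$$S(a,b;\mathcal F_0)\lesssim q^{3n(1+\ell/d)}\qquad\text{if }\ell\le p-3,\tag{13}$$
$$S(a,b;\mathcal F_1)\lesssim e^{hT(\ell-p+3)^+}\,q^{\,p+2n+3n(1+\ell/d)}.\tag{14}$$

*Proof.* Fix a history $(\bar x;y_0,\dots,y_a)$ and $\eta>0$. We sort the pseudo-orbits that agree with it into classes. A class is specified by the vector $e$ in (9), by a number $c\in\omega\mathbb Z$ with $|\langle e,x_b\rangle-c|\le\omega$, and by charts $(\psi_j,P_j,Q_j)_{j\le b}$ whose images contain the points $x_j$.

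For $\mathcal F_0$ we take $e=0$ and $c=0$. For $\mathcal F_1$ there are $O(q^{2n+p})$ choices of $(e,c)$.

For $j\le a$, we use the cube of side $q^{-2}$ centered at $y_j$ as the chart. For $a<j\le a+p-3$, we have
$$\|x_j-g^{j-a}(y_a)\|\lesssim q^{j-a}\omega\le q^{-3},$$
so we use the cube centered at $g^{j-a}(y_a)$. The remaining charts come from Lemma 5(i). There are thus at most $e^{(h+\eta)T(\ell-p+3)^+}$ chart sequences. It suffices to show that each class contributes $\lesssim q^{3n(1+\ell/d)}$ strings.

Fix a class. For $s=(s_0,\dots,s_b)\in[0,1]^{n(b+1)}$, define the polynomial maps $X(s)=(P_j(s_j))_{a\le j\le b}$ and
$$Y(s)=\Big(s,\ \frac{P_0(s_0)-\bar x}{\Delta},\ \Big(\frac{P_{j+1}(s_{j+1})-Q_j(s_j)}{\Delta}\Big)_{j<b},\ \Big(\frac{P_j(s_j)-y_j}{\omega}\Big)_{j\le a},\ \frac{\langle e,P_b(s_b)\rangle-c}{\omega}\Big).$$
Let $Z$ be the set of $s$ at which each displayed fraction has norm at most $2$ and
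$$\|DX(s)\dot s\|\le q^3\omega\,\|DY(s)\dot s\|\quad\text{for all }\dot s\in\mathbb R^{n(b+1)}.\tag{15}$$
The sets $Z$, $X(Z)$, and $Y(Z)$ have bounded complexity.

Take a pseudo-orbit in the class and write $x_j=\psi_j(s_j)$. We claim that $s\in Z$. The bounds on the fractions follow from Definition 3. To check (15), put $v_j=DP_j(s_j)\dot s_j$. Then
$$v_{j+1}-A_jv_j=(DP_{j+1}\dot s_{j+1}-DQ_j\dot s_j)+(DQ_j-A_jDP_j)\dot s_j .$$
By (6) and the definition of $Y$, we get $\mathrm{def}_A(v)\le2\Delta\|DY\dot s\|$. Also, $\|v_j\|$ for $j\le a$ and $|\langle e,v_b\rangle|$ are at most $\omega\|DY\dot s\|$. So (9) gives $\max_j\|v_j\|\le2q^2\omega\|DY\dot s\|$, and (15) holds for large $T$.

The class therefore contributes $O(\mathcal N(X(Z),\omega))$ strings. We bound this covering number using a coarser and a finer scale.

The set $Y(Z)$ is uniformly bounded. By Fact 1(i), it has $O(1)$ components, and points of one component are joined in $Y(Z)$ by paths of length $O(1)$. Since $s$ is part of $Y(s)$, each such path is the image of a path in $Z$. By (15), the image of that path under $X$ has length $O(q^3\omega)$. Hence
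$$\mathcal N(X(Z),q^3\omega)=O(1).$$
By (6) and Lemma 3,
$$\mathcal N(X(Z),\Delta)\lesssim q^{nd}e^{HT\ell}\le q^{n(d+\ell)}.$$
Finally, $\omega=(q^3\omega)^{1-\tau}\Delta^\tau$ with $\tau=3/(d+3)$. Lemma 1 gives $\mathcal N(X(Z),\omega)\lesssim q^{3n(1+\ell/d)}$. ∎

### C. Bit rate upper bound

**Proposition 3.** *Inequality (4) holds with $R_1=\max\{h,\vartheta\lambda\}+24n\lambda/\min\{p,d\}$.*

*Proof.* Put $\gamma=\max\{h/\lambda,\vartheta\}\le1$. We first show that a burst of length $\ell$ satisfies
$$S(a,b;\mathcal F_1)\lesssim q^{\gamma(\ell+d)+8n+3n\ell/d}.\tag{16}$$
If $\ell\le p$, then $\ell\le\vartheta(\ell+d)$, and (16) follows from Lemma 3 because $H=\lambda$. If $\ell>p$, then $p=\vartheta(p+d)\le\gamma(p+d)$ gives
$$\gamma(\ell-p+3)+p\le\gamma(\ell+d)+3,$$
and (16) follows from (14).

Now consider any interval $(a,b]$. Its set of active times has at most $2^\ell=O(1)$ possible values, so we may fix this set. Group the active times into maximal bursts inside $(a,b]$, with lengths $\ell_1,\dots,\ell_k$. Successive bursts are separated by at least $d-1$ inactive times. Therefore
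$$k\le1+\ell/d,\qquad\sum_{i=1}^k(\ell_i+d)\le\ell+d+k .$$
This is where the quiet period before each new burst pays for the term $\gamma d$ in (16).

Cut the remaining times into at most $k+1+\ell/(p-3)$ quiet intervals of length at most $p-3$. Count records one interval at a time, appending each chosen string to the history. By (13) and (16), the total is $\lesssim q^{J}$, where
$$J=\gamma(\ell+d+k)+8nk+3n\Big(k+1+\frac{\ell}{p-3}\Big)+\frac{3n\ell}{d}.$$
Each of $1$, $k$, $\ell/d$, and $\ell/(2p-6)$ is at most $(\ell+d)/\min\{p,d\}$. Hence
$$J\le\Big(\gamma+\frac{24n}{\min\{p,d\}}\Big)(\ell+d).\qquad∎$$

*Proof of Theorem 2.* Apply Propositions 1 and 3 with (5), and let $N\to\infty$. This gives $\limsup_{\delta\to0}R^*(\delta^\theta,\delta)\le\max\{h,\theta\lambda\}$. Since $H=\lambda$, this matches (2). ∎

## VIII. Optimal Errors and Relation with Estimation Entropy

*Proof of Corollary 1.* For (i), choose $\varepsilon_0$ with $h(2\varepsilon_0)>R$. Section IV shows that $\varepsilon^*(R,\delta)\ge\varepsilon_0$.

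For (ii), choose $\theta_1$ with $U(\theta_1)<R$, and $\theta_2$ for which the right side of (2) exceeds $R$. Under (A) or (B), Theorem 2 allows any $\theta_1<R/H<\theta_2$.

For (iii), fix a large $T$, and take $\Delta=C_T\delta$ so that the sampled trajectories are pseudo-orbits. Quantize each sample to a nearest point of $\mathit{grid}(\Delta)$. For small $\delta$, the successor of a quantized sample $y$ lies within $2\Delta$ of the ellipsoid $\{g(y)+Dg(y)v:\|v\|\le\Delta\}$. It thus has at most $C\prod_i\max\{1,\sigma_i(Dg(y))\}$ values, where $C$ depends only on $n$. By Lemma 2(i), this is at most $e^{RT}$ if $T$ is large enough. Sending the index of the successor gives an error $O(\delta)$. ∎

The $\varepsilon$-estimation entropy $h_{\rm est}(\varepsilon,\delta)$ of [1] is the exponential growth rate, in $t$, of the number of functions needed to approximate all trajectories within $\varepsilon$ on $[0,t]$. Counting the outputs of an estimator shows that $R^*\ge h_{\rm est}$ [1]. The next example shows that no constant multiple of $h_{\rm est}$ bounds $R^*$ from above. In both examples below, all inputs of amplitude at most $\delta$ are allowed.

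**Example 3** (Bistable system). Let $\dot x=x-x^3+u$ and $K=[-2,2]$. Then $h=0$ and $H=1$, so $R^*(\delta^\theta,\delta)\to\theta$.

However, $h_{\rm est}(\delta^\theta,\delta)=0$ for small $\delta$. Outside the intervals of radius $2\delta$ around $0$ and $\pm1$, the velocity has the sign of $x-x^3$ and magnitude at least $\delta/2$. A trajectory can therefore wait near $0$, make at most one transit, and then stay near $1$ or $-1$. The transit is Lipschitz, and its duration is bounded in terms of $\delta$. So $O(t)$ functions approximate all trajectories on $[0,t]$. Entropy averages the single transit away, while the channel must be able to report it whenever it occurs.

**Example 4** (The general upper bound is attained). Let $x(t+1)=(F_1\times F_2)(x(t))+u(t)$ on $\mathbb C\times\mathbb R^2$. The smooth map $F_1$ equals $z^2/|z|^2$ near the annulus $1/2\le|z|\le2$. The map $F_2$ is the time-one map of
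$$\ddot y=y-y^3-\chi(V)\dot y,\qquad V=\tfrac12\dot y^2-\tfrac12y^2+\tfrac14y^4,$$
where $\chi$ is smooth, zero for $V\le1$, and positive for $V>1$. Let $K$ be the product of the annulus and $\{V\le2\}$. The only ergodic measure of $F_2$ with a positive exponent sits at the saddle $0$, where that exponent is $1$. Hence $h=\ln2$, $\lambda=1$, and $H=1+\ln2$.

The closed orbit in $y>0$ with $V=-v$ has period $\ln(1/v)+\mathrm{const}+o(1)$ as $v\to0$. Once per revolution, just after the state passes near $(\sqrt2,0)$, the input can reset $v$ to any value in $[c\delta,3c\delta]$ without changing the phase, for a small constant $c$. This places the next passage time anywhere in an interval of length at least $1$.

Passage times that differ by a large constant multiple of $\varepsilon$ give $2\varepsilon$-separated trajectories. So each revolution lasts $\ln(1/\delta)+O(1)$ and offers at least $c'/\varepsilon$ separated choices. Taking products with separated orbits of $F_1$ gives
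$$R^*(\delta^\theta,\delta)\ge h_{\rm est}(\delta^\theta,\delta)\ge\ln2+\theta-o(1).$$
If $\theta\le(\ln2)/3$, then $\kappa_\theta=1$, and (3) yields
$$\lim_{\delta\to0}R^*(\delta^\theta,\delta)=\ln 2+\theta=(1-\theta)h+\theta H>\max\{h,\theta H\}.$$
Thus (3) is attained, and Theorem 2 is false if (A) and (B) are both dropped.

## IX. Conclusion

For smooth systems that satisfy Assumptions 1 and 2, topological and restoration entropy are the two ends of one trade-off between bit rate and sensitivity to small inputs. Between them, the optimal error lies between two fractional powers of the input amplitude. Under (A) or (B), its exponent is exactly $R/H$. Both bounds of Theorem 1 are attained by examples. The exact rate for general systems remains open. This includes flows such as the Lorenz system, whose attractor contains an area-expanding equilibrium.

## Appendix: Proof of Lemma 2

(i) The $2\rho$-neighborhood of $K$ enters $K$ in one step. The bound for $k=1$ therefore holds on that neighborhood, by the definition of $\lambda$. The bound on the product of singular values follows in the same way, since the product equals $\max_{0\le i\le n}\|\wedge^iDF^t\|$.

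For $k\ge2$, the chain rule gives
$$D^kF^{t+1}=(DF\circ F^t)\,D^kF^t+\mathcal R_t .$$
Here $\mathcal R_t$ is a finite sum of terms $(D^lF\circ F^t)[D^{k_1}F^t,\dots,D^{k_l}F^t]$ with $l\ge2$ and $k_1+\dots+k_l=k$. By induction on $k$, $\|\mathcal R_t\|\le Ce^{k(\lambda+\eta)t}$. Solving the recursion gives
$$\|D^kF^t\|\le C\sum_{s<t}e^{(\lambda+\eta)(t-s-1)}e^{k(\lambda+\eta)s}\le C'e^{k(\lambda+\eta)t}.$$

(ii) Over any fixed time, an input of amplitude $\delta$ changes a trajectory from $K'$ by $O(\delta)$. Since $F(K')$ is a compact subset of the interior of $K$, the first claim follows.

Choose $l\ge1$ such that $\|DF^l\|\le e^{(\lambda+\eta)l}$ on the $2\rho$-neighborhood of $K$. Let $r_j$ be the distance between the two trajectories at time $jl$. As long as $r_j\le\rho$,
$$r_{j+1}\le e^{(\lambda+\eta)l}r_j+C\delta .$$
Hence $r_j\le C'e^{(\lambda+\eta)lj}(r_0+\delta)$, up to and including the first $j$ with $r_j>\rho$. From then on the right side exceeds $\rho$, while both trajectories stay in $K$ at integer times. The bound thus holds for all $j$ after enlarging $C'$. Lipschitz dependence on the initial state and input over $[0,l]$ extends it to the intermediate times. ∎
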